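# ON BREGMAN KERNELS IN HALPERN-TYPE METHODS FOR SPLIT EQUALITY EQUILIBRIUM PROBLEMS: RIGIDITY AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Izuchukwu and Mewomo proposed a Halpern-type method in $p$-uniformly convex and uniformly smooth Banach spaces whose resolvents use general Legendre kernels, while its other steps use $\|\cdot\|^p/p$. We study how much the two geometries may differ. In dimension at least two, fixed kernels work for all admissible problems if and only if they are positive multiples of $\|\cdot\|^p$ up to affine terms. For variable kernels of bounded scale and distortion $\varepsilon_n$, we prove strong convergence when $\rho(\varepsilon_n)=o(\alpha_n)$, where $\rho$ is the modulus of smoothness and $\alpha_n$ is the Halpern weight. For compact constraint sets in $\ell_r^N$, $1<r<2$, $N\ge4$, and nonincreasing weights, we find two sharp thresholds. Distortion $O(\alpha_n^{1/r})$ guarantees convergence to the projection of the anchor, and distortion $O(\alpha_n^{1/2})$ guarantees convergence to some solution. Each guarantee fails if its bound is multiplied by any sequence tending to infinity.

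**Keywords.** Bregman distance; Equilibrium problem; Halpern iteration; Modulus of smoothness; Split equality problem.

## 1. Introduction

Let $C$ be a nonempty, closed, and convex subset of a Banach space. The equilibrium problem [2] for $F:C\times C\to\mathbb R$ asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Its solution set is written $EP(F)$. A split equality problem [3] couples two problems, posed on $C\subset E_1$ and $Q\subset E_2$, through bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$.

Let $F,G$ be bifunctions and let $U=\{T(t)\}$, $V=\{S(t)\}$ be Bregman relatively nonexpansive semigroups on $C$ and $Q$. Building on [4, 5], Abass, Izuchukwu and Mewomo [1] sought a point of
$$\Gamma=\{(x,y):x\in EP(F)\cap Fix(U),\ y\in EP(G)\cap Fix(V),\ Ax=By\}.$$
In each space, write $h=\|\cdot\|^p/p$ and $J=\nabla h$. Their method is the case $f_n=f$, $g_n=g$ of
$$
\begin{cases}
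u_n=res_F^{f_n}x_n,\qquad v_n=res_G^{g_n}y_n,\\
w_n=\Pi_CJ^{-1}[Ju_n-\gamma_nA^*J(Au_n-Bv_n)],\\
z_n=\Pi_QJ^{-1}[Jv_n+\gamma_nB^*J(Au_n-Bv_n)],\\
x_{n+1}=J^{-1}[\alpha_nJu+(1-\alpha_n)(\beta_nJw_n+(1-\beta_n)JT(t_n)w_n)],\\
y_{n+1}=J^{-1}[\alpha_nJv+(1-\alpha_n)(\beta_nJz_n+(1-\beta_n)JS(t'_n)z_n)].
\end{cases}\tag{1.1}
$$
Theorem 3.1 of [1] asserts strong convergence to a point of $\Gamma$ without assuming any relation between $f,g$ and $h$.

Mixing geometries is known to require care. Censor and Elfving [6] combine different Bregman projections through a product space, and Byrne [7] uses a dominating kernel. The variable kernel theory of Combettes and Vũ [8], Nguyen [9], and Bùi and Combettes [10] requires each Bregman distance to be at most $1+\eta_n$ times the preceding one, with $\sum\eta_n<\infty$. The kernels in (1.1) alternate as $f_1,h,f_2,h,\dots$, so this hypothesis forces the distortions $\varepsilon_n$ of $f_n$ relative to $h$ (Definition 2.1) to be summable. For the related question of relative errors in Hilbert space proximal methods, square summability is known to suffice [11, 12].

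This leads us to ask how much distortion (1.1) tolerates. Under the assumptions of Section 2, a fixed kernel tolerates none (Theorem 3.3), so the assertion of [1] needs an additional hypothesis. For variable kernels, summability can be weakened to a condition on the modulus of smoothness (Theorem 3.1). For compact constraint sets in $\ell_r^N$, with $1<r<2$, $N\ge4$, nonincreasing $\alpha_n$, and $\varepsilon_n=\alpha_n^\theta$, we obtain a complete classification.

| Exponent | Behavior of (1.1) |
|---|---|
| $\theta\ge1/r$ | It converges to $\Pi_\Gamma(u,v)$. |
| $1/2\le\theta<1/r$ | It converges to a solution, which can differ from $\Pi_\Gamma(u,v)$. |
| $0<\theta<1/2$ | It can fail to converge. |

In the middle range, the limit is the projection of the anchor onto a coordinate section of $\Gamma$. This range is absent in Euclidean space.

## 2. Preliminaries

Throughout, $E_1,E_2,E_3$ are real $p$-uniformly convex and uniformly smooth Banach spaces of dimension at least two. Thus $p\ge2$. Let $1/p+1/q=1$. The letters $c,K$ denote positive constants that are independent of $n$ and may change between lines.

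A *kernel* is a continuous, strictly convex, Gâteaux differentiable function $f:E\to\mathbb R$ with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Put
$$\Delta_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \Delta=\Delta_h.$$
The three-point identity is
$$\Delta_f(\zeta,x)=\Delta_f(\zeta,y)+\Delta_f(y,x)+\langle\nabla f(y)-\nabla f(x),\zeta-y\rangle.\tag{2.1}$$
For $m=J^{-1}(\beta Jx+(1-\beta)Jy)$, it gives
$$\Delta(\zeta,m)=\beta[\Delta(\zeta,x)-\Delta(m,x)]+(1-\beta)[\Delta(\zeta,y)-\Delta(m,y)].\tag{2.2}$$
The Bregman projection $\Pi_Cx$ minimizes $\Delta(\cdot,x)$ over $C$ and satisfies
$$\Delta(\zeta,\Pi_Cx)+\Delta(\Pi_Cx,x)\le\Delta(\zeta,x)\qquad(\zeta\in C).\tag{2.3}$$
Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. By [13], for $x,y\in E$ and $\xi,\eta\in E^*$,
$$\Delta(x,y)\ge c\|x-y\|^p,\qquad \|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q.\tag{2.4}$$
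We write $C_q$ and $D_q$ for the last constant in $E_1^*$ and $E_2^*$, respectively.

The modulus of smoothness is
$$\rho_E(\tau)=\sup\{(\|x+\tau y\|+\|x-\tau y\|)/2-1:\|x\|=\|y\|=1\}.$$
It satisfies $\rho_E(\tau)\ge\sqrt{1+\tau^2}-1$ and Figiel's inequality $\rho_E(\sigma)/\sigma^2\le K\rho_E(\tau)/\tau^2$ for $0<\tau\le\sigma$; see [14, Section 1.e]. Set $\rho=\max\{\rho_{E_1},\rho_{E_2}\}$. A space is *$s$-uniformly smooth* if $\rho_E(\tau)\le K\tau^s$. For $1<r<\infty$, the spaces $\ell_r$ and $L_r$ are $\min\{r,2\}$-uniformly smooth, and they are $p$-uniformly convex for $p\ge\max\{r,2\}$.

**Assumption 2.1.** The parameters satisfy $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\inf\beta_n\le\sup\beta_n<1$, and $0<\inf\gamma_n\le\sup\gamma_n<\infty$. The times $t_n,t_n'$ are positive and tend to infinity.

This assumption is always in force. A problem is *admissible* if it satisfies the next one.

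**Assumption 2.2.** The sets $C,Q$ are closed and convex, $\Gamma\ne\emptyset$, and the following hold.

(i) $F$ and $G$ vanish on the diagonal, are monotone, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second.

(ii) $U$ is a continuous semigroup on $C$, and $\Delta(\zeta,T(t)x)\le\Delta(\zeta,x)$ for $\zeta\in Fix(U)$. If $x_k\rightharpoonup x$ and $x_k-T(t)x_k\to0$ for every $t$, then $x\in Fix(U)$. For every $\sigma\ge0$, we have $JT(t+\sigma)x-JT(t)x\to0$ uniformly on bounded sets as $t\to\infty$. The same holds for $V$ on $Q$.

(iii) $(\sup\gamma_n)^{q-1}(C_q\|A\|^q+D_q\|B\|^q)<q$.

**Remark 2.1.** In (ii), the gradient is taken at the moving point, as in the calculations of [1]. Condition (iii) replaces the two separate bounds of [1] and makes the bracket in [1, (3.4)] positive. The generalized equilibrium problem with a continuous skew-symmetric $\phi$, convex in its second variable, is included by using $F(x,y)+\phi(x,y)-\phi(x,x)$. We do not need the uniform Lipschitz condition of [1], but all our counterexamples satisfy it.

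For a kernel $f$, the resolvent $res_F^fx$ is the unique $y\in C$ such that
$$F(y,w)+\langle\nabla f(y)-\nabla f(x),w-y\rangle\ge0\qquad(w\in C);$$
see [5, 15]. Monotonicity gives
$$\langle\nabla f(x)-\nabla f(y),\zeta-y\rangle\le0\qquad(\zeta\in EP(F)).\tag{2.5}$$
Minty's lemma [2] states that $EP(F)=\{x\in C:F(w,x)\le0\ \forall w\in C\}$. Also, $Fix(U)$ consists exactly of the $\zeta\in C$ satisfying all the affine inequalities $\Delta(\zeta,T(t)x)\le\Delta(\zeta,x)$. Hence $\Gamma$ is closed and convex.

**Definition 2.1.** A kernel $f$ has *distortion at most $\varepsilon$*, with *scale* $\kappa>0$, if
$$\kappa\Delta\le\Delta_f\le\kappa(1+\varepsilon)\Delta.$$
The kernels in (1.1) are *$(\varepsilon_n)$-compatible* if $f_n$ and $g_n$ have distortion at most $\varepsilon_n$, with scales that are bounded above.

The first lemma is a variant of one of Saejung and Yotkaew [16].

**Lemma 2.1.** *Let $W_n,r_n,b_n\ge0$, with $\sum b_n<\infty$, and let $\{\lambda_n\}$ be bounded above. Suppose that, for large $n$,*
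$$W_{n+1}\le(1-\alpha_n)(W_n-r_n)+\alpha_n\lambda_n+b_n.$$
*If $\lambda\ge0$ and $\limsup\lambda_{n_j}\le\lambda$ whenever $r_{n_j}\to0$, then $\limsup W_n\le\lambda$.*

*Proof.* Fix $\eta>0$. There is $K$ such that $\lambda_n\le\lambda+\eta+Kr_n$ for large $n$. Otherwise, some subsequence satisfies $\lambda_{n_j}>\lambda+\eta+jr_{n_j}$, which forces $r_{n_j}\to0$ and contradicts the hypothesis. Since $\alpha_n\to0$, eventually
$$W_{n+1}-\lambda-\eta\le(1-\alpha_n)(W_n-\lambda-\eta)+b_n.$$
Iteration gives $\limsup W_n\le\lambda+\eta$. ∎

**Lemma 2.2.** (a) *If $\|y\|,\|d\|\le R$ and $0\le\tau\le1$, then $\Delta(y+\tau d,y)\le KR^p\rho_E(\tau)$.*

(b) *Let $E=\ell_r^N$, $1<r<\infty$, and $p\ge\max\{r,2\}$. If $|d_i|\le2|y_i|$ for all $i$ and $0\le\tau\le1/4$, then*
$$\Delta(y+\tau d,y)\le K\tau^2\Delta(y+d,y).$$

*Proof.* (a) By homogeneity, take $R=1$. Put $a=\|y\|$ and $a_\pm=\|y\pm\tau d\|$. Adding $\Delta(y-\tau d,y)\ge0$ and using Taylor's formula, we obtain
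$$\Delta(y+\tau d,y)\le(a_+^p+a_-^p-2a^p)/p\le a^{p-1}(a_++a_--2a)+K\tau^2.$$
If $a>0$, the first term on the right is at most $2a^p\rho_E(\tau/a)\le Ka^{p-2}\rho_E(\tau)$. Also, $\tau^2\le K\rho_E(\tau)$.

(b) Assume $d\ne0$, and put $H(w)=\|w\|^{p-r}\sum_{d_i\ne0}|w_i|^{r-2}d_i^2$. At $w=y+td$, $0\le t\le1/4$, differentiation and the Cauchy–Schwarz inequality give
$$(r-1)H(w)\le \frac{d^2}{dt^2}h(y+td)\le(p-1)H(w).$$
Here $|y_i|/2\le|w_i|\le3|y_i|/2$, so $H(w)$ is comparable to $H(y)$. Thus $\Delta(y+\tau d,y)\le K\tau^2H(y)$, whereas $\Delta(y+d,y)\ge\Delta(y+d/4,y)\ge cH(y)$. ∎

Part (b) is a local inequality of the triangle scaling type studied in [17].

## 3. Main Results

We first measure a resolvent step in the geometry of $h$.

**Lemma 3.1.** *Let $f$ have distortion at most $\varepsilon$, let $y=res_F^fx$, and let $\zeta\in EP(F)$. Then $\Delta(\zeta,y)\le(1+\varepsilon)\Delta(\zeta,x)$. Moreover, for every $M>0$,*
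$$\Delta(\zeta,y)\le\Delta(\zeta,x)+(M-1)\Delta(y,x)+M\Delta\Big(y+\frac\varepsilon M(\zeta-y),y\Big).\tag{3.1}$$

*Proof.* We use only (2.5), so we may normalize the scale to one. By (2.1) and (2.5), $\Delta_f(\zeta,y)\le\Delta_f(\zeta,x)$. This proves the first assertion.

Put $P=\langle Jx-Jy,\zeta-y\rangle$, so that
$$\Delta(\zeta,y)=\Delta(\zeta,x)-\Delta(y,x)+P.$$
If $\varepsilon=0$, then $f-h$ is affine and $P\le0$. Otherwise, set $\tau=\varepsilon/M$, $w=y+\tau(\zeta-y)$, and $\Sigma=\Delta(w,y)+\Delta(y,x)$. Inequality (2.5) remains true with $w$ in place of $\zeta$. Therefore
$$\Sigma\le\Delta_f(w,y)+\Delta_f(y,x)\le\Delta_f(w,x)\le(1+\varepsilon)\Delta(w,x)=(1+\varepsilon)(\Sigma-\tau P).$$
Hence $\tau P\le\varepsilon\Sigma$, that is, $P\le M\Sigma$. ∎

Give $E_1\times E_2$ the $\ell_p$-sum norm. Then $\Delta$ is additive, and the preceding lemmas apply componentwise. Write $L(x,y)=Ax-By$ and
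$$\mathbf x_n=(x_n,y_n),\quad \mathbf u_n=(u_n,v_n),\quad \mathbf w_n=(w_n,z_n),\quad \mathbf w_n'=(T(t_n)w_n,S(t_n')z_n),$$
$$\xi_n=J^{-1}(J\mathbf u_n-\gamma_nL^*JL\mathbf u_n),\qquad \mathbf m_n=J^{-1}(\beta_nJ\mathbf w_n+(1-\beta_n)J\mathbf w_n').$$
Let $\Psi=\Delta(\cdot,(u,v))$. Its minimizer on $\Gamma$ is $\mathbf x^*=\Pi_\Gamma(u,v)$. Define the residuals
$$d_n=\Delta(\mathbf u_n,\mathbf x_n),\qquad e_n=\|L\mathbf u_n\|^p+\Delta(\mathbf w_n,\xi_n)+\Delta(\mathbf m_n,\mathbf w_n)+\Delta(\mathbf m_n,\mathbf w_n').$$

**Lemma 3.2.** *Consider an admissible problem with $(\varepsilon_n)$-compatible kernels.*

(a) *There is $c_0>0$ such that, for every $\zeta\in\Gamma$,*
$$\Delta(\zeta,\mathbf x_{n+1})\le(1-\alpha_n)[\Delta(\zeta,\mathbf u_n)-c_0e_n]+\alpha_n[\Psi(\zeta)-\Psi(\mathbf x_{n+1})].\tag{3.2}$$

(b) *Suppose that $\{\mathbf x_n\}$ and $\{\varepsilon_n\}$ are bounded. Along any subsequence on which $d_n+e_n\to0$, both $\mathbf x_n-\mathbf u_n$ and $\mathbf x_{n+1}-\mathbf u_n$ tend to zero, and all weak cluster points of $\mathbf u_n$ belong to $\Gamma$.*

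*Proof.* (a) By (2.4) and $L\zeta=0$,
$$\Delta(\zeta,\xi_n)\le\Delta(\zeta,\mathbf u_n)-\Big[\gamma_n-\frac{\gamma_n^q}{q}(C_q\|A\|^q+D_q\|B\|^q)\Big]\|L\mathbf u_n\|^p.$$
The bracket is bounded away from zero. Now (2.3), Assumption 2.2(ii), and (2.2) yield $\Delta(\zeta,\mathbf m_n)\le\Delta(\zeta,\mathbf u_n)-c_0e_n$. Applying (2.2) to the anchoring step gives (3.2).

(b) Lemma 3.1 and the estimates in (a) show that all intermediate sequences are bounded. By (2.4) and the uniform continuity of $J^{-1}$, the mutual distances between $\mathbf x_n,\mathbf u_n,\xi_n,\mathbf w_n,\mathbf w_n',\mathbf m_n,\mathbf x_{n+1}$ tend to zero along the subsequence. Pass to a further subsequence with common weak limit $(\bar x,\bar y)\in C\times Q$. Then $A\bar x=B\bar y$.

The last condition in Assumption 2.2(ii) gives $T(t)T(t_n)w_n-T(t_n)w_n\to0$ for every $t$. Hence $\bar x\in Fix(U)$.

For $w\in C$ and small $\tau>0$, monotonicity, (2.1), and boundedness of the scales give
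$$F(w,u_n)\le\langle\nabla f_n(u_n)-\nabla f_n(x_n),w-u_n\rangle\le\frac K\tau\Delta(u_n+\tau(w-u_n),x_n).$$
By weak lower semicontinuity and Lemma 2.2(a), $F(w,\bar x)\le K\rho(K\tau)/\tau$. Letting $\tau\to0$ and applying Minty's lemma gives $\bar x\in EP(F)$. The argument for $\bar y$ is the same. ∎

**Theorem 3.1.** *Consider an admissible problem with $(\varepsilon_n)$-compatible kernels. Suppose that either*

(a) *$\rho(\varepsilon_n)\le o(\alpha_n)+b_n$, where $b_n\ge0$ and $\sum b_n<\infty$; or*

(b) *$E_1,E_2$ are $s$-uniformly smooth for some $s\in(1,2]$, the sets $C,Q$ are compact, and $\varepsilon_n=O(\alpha_n^{1/s})$.*

*Then, for every anchor and starting point, (1.1) converges strongly to $\Pi_\Gamma(u,v)$.*

*Proof.* In both cases $\varepsilon_n\to0$. All estimates below are for large $n$. Put $X_n=\Delta(\mathbf x^*,\mathbf x_n)$.

(a) Lemma 3.1 gives $\|\mathbf u_n\|^p\le K(1+X_n)$. Taking $M=1/2$ in (3.1) and using Lemma 2.2(a) and (3.2), we obtain
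$$X_{n+1}\le(1-\alpha_n)(X_n-d_n/2-c_0e_n)+K(1+X_n)\rho(\varepsilon_n)+\alpha_n[\Psi(\mathbf x^*)-\Psi(\mathbf x_{n+1})].\tag{3.3}$$
With $Y_n=1+X_n$ and $Y=2+2\Psi(\mathbf x^*)$, it follows that
$$Y_{n+1}\le(1-\alpha_n/2+Kb_n)Y_n+\alpha_nY/2\le(1+Kb_n)\max\{Y_n,Y\}.$$
Thus $\{\mathbf x_n\}$ is bounded. By Lemma 3.2(b) and weak lower semicontinuity of $\Psi$,
$$\limsup[\Psi(\mathbf x^*)-\Psi(\mathbf x_{n+1})]\le0\tag{3.4}$$
along every subsequence on which $d_n+e_n\to0$. Lemma 2.1 applied to (3.3) gives $X_n\to0$.

(b) Since $\mathbf u_n\in C\times Q$, (3.2) shows that $\{\mathbf x_n\}$ is bounded. Thus (3.4) again holds. Set
$$\zeta_n=\Pi_\Gamma\mathbf x_n,\qquad H_n=\Delta(\zeta_n,\mathbf x_n),\qquad \theta_n=\|\zeta_n-\mathbf u_n\|^s+|\Psi(\zeta_n)-\Psi(\mathbf x_{n+1})|.$$
Along any subsequence on which $d_n+e_n\to0$, compactness and Lemma 3.2(b) give $\operatorname{dist}(\mathbf x_n,\Gamma)\to0$. Consequently $H_n\to0$ and $\theta_n\to0$ along it.

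For $\zeta\in\Gamma$ and $0\le\tau\le2\varepsilon_n$, Lemma 2.2(a) gives
$$\Delta(\mathbf u_n+\tau(\zeta-\mathbf u_n),\mathbf u_n)\le K\tau^s\|\zeta-\mathbf u_n\|^s.$$
Apply (3.1) and (3.2) first with $\zeta=\zeta_n$ and $M=1/2$, and then with $\zeta=\mathbf x^*$ and an arbitrary $M\ge1$. We get
$$H_{n+1}\le(1-\alpha_n)(H_n-d_n/2)+K\alpha_n\theta_n,$$
$$X_{n+1}\le(1-\alpha_n)(X_n+Md_n-c_0e_n)+\alpha_n[KM^{1-s}+\Psi(\mathbf x^*)-\Psi(\mathbf x_{n+1})],$$
where $K$ is independent of $M$. Hence $W_n=X_n+4MH_n$ satisfies
$$W_{n+1}\le(1-\alpha_n)(W_n-Md_n-c_0e_n)+\alpha_n[KM^{1-s}+\Psi(\mathbf x^*)-\Psi(\mathbf x_{n+1})+4MK\theta_n].$$
Lemma 2.1 gives $\limsup X_n\le KM^{1-s}$. Let $M\to\infty$. ∎

**Remark 3.1.** Since $\rho(\tau)=o(\tau)$, condition (a) covers both summable distortions and $\varepsilon_n=O(\alpha_n)$ in every space considered here. In $L_r$, with $\alpha_n=1/(n+1)$, it allows $\varepsilon_n=n^{-\theta}$ for every $\theta>1/\min\{r,2\}$. Summability would require $\theta>1$.

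In $\ell_r^N$ with $r<2$, convergence survives larger distortions, although the limit may change.

**Theorem 3.2.** *Let $E_1,E_2$ be finite-dimensional $\ell_r$ spaces, $1<r<2$. Consider an admissible problem with compact $C,Q$ and $(\varepsilon_n)$-compatible kernels, where $\varepsilon_n=O(\alpha_n^{1/2})$. Then (1.1) converges to $\Pi_{\Gamma_I}(u,v)$ for some set $I$ of coordinates of $E_1\times E_2$, where*
$$\Gamma_I=\{\zeta\in\Gamma:\zeta_i=0\text{ for all }i\in I\}\ne\emptyset.$$

*Proof.* Let $Z$ be the finite set of these projections.

*Step 1: Approach to $\Gamma$.* The iterates are bounded. With $H_n$ as above, (3.1) and (3.2) give
$$H_{n+1}\le H_n-c(d_n+e_n)+o(1).$$
Fix $\delta>0$. By compactness and Lemma 3.2(b), $d_n+e_n$ is bounded away from zero on the large indices with $H_n\ge\delta$. At those indices $H_n$ eventually decreases by a fixed amount. At the other large indices, $H_{n+1}\le2\delta$. Therefore $H_n\to0$, and then $d_n+e_n\to0$. All cluster points thus belong to $\Gamma$, and
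$$\mathbf u_n-\mathbf x_n\to0,\qquad \mathbf x_{n+1}-\mathbf x_n\to0.\tag{3.5}$$

*Step 2: A local estimate.* Fix $\zeta\in\Gamma$ and put $I=\{i:\zeta_i=0\}$. Choose $\varrho>0$ with $4\varrho\le|\zeta_i|$ for all $i\notin I$. If $\zeta'\in\Gamma_I$ and $y$ are within $2\varrho$ of $\zeta$, then $|\zeta_i'-y_i|\le2|y_i|$ for every $i$. Lemma 2.2(b), both assertions of Lemma 3.1, and (3.2) give
$$\Delta(\zeta',\mathbf x_{n+1})\le(1+K\alpha_n)\Delta(\zeta',\mathbf x_n)+\alpha_n[\Psi(\zeta')-\Psi(\mathbf x_{n+1})]\tag{3.6}$$
for such $\zeta'$ and all large $n$ with $\|\mathbf x_n-\zeta\|\le\varrho$.

*Step 3: Two consequences.* Let $n^+$ be the least index with $\sum_{n\le k<n^+}\alpha_k\ge1$. Suppose that $\mathbf x_{n_j}\to\zeta$.

(A) *If $n_j\le m_j\le n_j^+$ and $\Psi(\mathbf x_k)\ge\Psi(\zeta)-o(1)$ uniformly for $n_j<k\le m_j$, then $\mathbf x_k\to\zeta$ uniformly on these intervals.*

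Indeed, induction in (3.6), with $\zeta'=\zeta$, gives
$$\Delta(\zeta,\mathbf x_k)\le e^{2K}\big(\Delta(\zeta,\mathbf x_{n_j})+o(1)\big).$$
For large $j$, this bound also keeps the iterates in the ball where (3.6) applies.

(B) *If $\mathbf x_k\to\zeta$ uniformly for $n_j\le k\le n_j^+$, then $\zeta\in Z$.*

Summing (3.6) over these intervals and passing to the limit gives
$$0\le K\Delta(\zeta',\zeta)+\Psi(\zeta')-\Psi(\zeta).$$
Take $\zeta'=\zeta+\tau(\bar\zeta-\zeta)$, where $\bar\zeta=\Pi_{\Gamma_I}(u,v)$ and $\tau>0$ is small. Since $\Delta(\zeta',\zeta)=o(\tau)$, convexity yields $\Psi(\bar\zeta)\ge\Psi(\zeta)$. Hence $\zeta=\bar\zeta$.

*Step 4: Convergence.* We use a level-crossing argument of the kind familiar in stochastic approximation [18]. Suppose that $\Psi(\mathbf x_n)$ does not converge. Choose $l\notin\Psi(Z)$ and $\delta>0$ with
$$\liminf\Psi(\mathbf x_n)<l<l+\delta<\limsup\Psi(\mathbf x_n).$$
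There are $n_j<m_j$, with $n_j\to\infty$, such that $\Psi(\mathbf x_{n_j})\le l<\Psi(\mathbf x_k)$ for $n_j<k\le m_j$, and $\Psi(\mathbf x_{m_j})\ge l+\delta$. After passing to a subsequence, $\mathbf x_{n_j}\to\zeta\in\Gamma$, and (3.5) gives $\Psi(\zeta)=l$.

Apply (A) up to $\min\{m_j,n_j^+\}$. Since $\Psi(\mathbf x_{m_j})\ge l+\delta$, this minimum is eventually $n_j^+$. Then (B) gives $\zeta\in Z$, contradicting the choice of $l$.

Thus $\Psi(\mathbf x_n)$ converges. Now (A) and (B) apply to every cluster point, so all cluster points lie in $Z$. Since $Z$ is finite, (3.5) implies convergence. ∎

We next characterize the fixed kernels for which the method of [1] is valid.

**Theorem 3.3.** *Fix the spaces and parameters, and let $f_n=f$, $g_n=g$ be kernels. The following are equivalent.*

(i) *For every admissible problem, anchor, and starting point, (1.1) converges to a point of $\Gamma$.*

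(ii) *Each of $f,g$ is a positive multiple of $\|\cdot\|^p$ plus a continuous affine function.*

*If $f$ is not of this form, failure occurs with $C$ a triangle, $Q$ a point, a linear objective, and identity semigroups. The iterates can be constant and arbitrarily far from the unique solution.*

*Proof.* Theorem 3.1(a), with $\varepsilon_n=0$, gives (ii)$\Rightarrow$(i). By symmetry, it remains to prove the last assertion.

Put $\Phi=\nabla f\circ J^{-1}-\nabla f(0)$. Suppose that $\Phi(\xi)-\Phi(\eta)$ is always a multiple of $\xi-\eta$. Then $\Phi(\xi)=k(\xi)\xi$ for $\xi\ne0$, and comparison of coefficients gives $k(\xi)=k(\eta)$ for independent $\xi,\eta$. As the dimension is at least two, $k$ is constant. It is positive by strict convexity, so $f$ has the form in (ii).

Thus, if $f$ is not of this form, there are $\bar x,\bar y\in E_1$ such that
$$a=\nabla f(\bar x)-\nabla f(\bar y),\qquad b=J\bar x-J\bar y$$
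are linearly independent. For $d=\bar x-\bar y$, both $\langle a,d\rangle$ and $\langle b,d\rangle$ are positive. Choose $e\in E_1$ with $\langle a,e\rangle=0$ and $\langle b,e\rangle=1$, and a unit vector $e'\in E_3$. For positive $\theta,\delta,\lambda$, define
$$\zeta=\bar y+\lambda e,\qquad \ell=\theta a+\frac\delta\lambda b,\qquad C=\operatorname{conv}\{\bar x,\bar y,\zeta\},$$
$$F(x,y)=\langle a,y-x\rangle,\qquad Ax=\langle\ell,x\rangle e'.$$

Take $B$ with range $\mathbb Re'$. First choose $\theta$ and $\|B\|$ so small that Assumption 2.2(iii) holds whenever $\|A\|\le2\theta\|a\|$. Next choose $\delta$ with
$$(\inf\gamma_n)\delta^{p-1}\theta\langle a,d\rangle\ge\langle b,d\rangle.$$
Finally, take any $\lambda\ge(\sup\gamma_n)\delta^p$ large enough that $\|\ell\|\le2\theta\|a\|$. Choose $\bar v$ with $B\bar v=A\zeta$, and set $Q=\{\bar v\}$ and $G=0$. Let both semigroups be the identity.

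We have $EP(F)=[\bar y,\zeta]$ and $\langle\ell,\zeta-\bar y\rangle=\delta$. Hence $\Gamma=\{(\zeta,\bar v)\}$, and the problem is admissible.

Take $(u,v)=(x_1,y_1)=(\bar x,\bar v)$. Then $y_n=\bar v$ for all $n$. If $x_n=\bar x$, the definition of $a$ gives $u_n=\bar y$. Therefore
$$w_n=\Pi_CJ^{-1}(J\bar y+\sigma_n\ell),\qquad\sigma_n=\gamma_n\delta^{p-1}.$$
Our choices give
$$\langle\sigma_n\ell-b,\bar y-\bar x\rangle\le0,\qquad \langle\sigma_n\ell-b,\zeta-\bar x\rangle\le\sigma_n\delta-\lambda\le0.$$
These are the optimality conditions for $w_n=\bar x$. Hence $x_{n+1}=\bar x$, and the iterates are constant. Finally, $\|\zeta-\bar x\|\to\infty$ as $\lambda\to\infty$. ∎

**Remark 3.2.** For the Euclidean plane and $f(\xi,\eta)=\xi^2+2\eta^2$, this example satisfies the hypotheses of [1, Theorems 3.1 and 3.2]. Those theorems are therefore false as stated. Under Assumptions 2.1 and 2.2, condition (ii) is exactly what is needed to repair them.

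## 4. Examples

We now show that the orders in Theorems 3.1(b) and 3.2 cannot be increased.

**Theorem 4.1.** *Let $1<r<\infty$, $p\ge\max\{r,2\}$, and $E_1=\ell_r$ or $\ell_r^N$ with $N\ge4$. Fix parameters satisfying Assumption 2.1, with $\{\alpha_n\}$ nonincreasing, and let $\varepsilon_n>0$. In each case below, there are an admissible problem with compact $C,Q$, an anchor, a starting point, and $(\varepsilon_n)$-compatible kernels with the stated behavior.*

(a) *If $\varepsilon_n/\alpha_n^{1/2}\to\infty$, the iterates do not converge, even weakly.*

(b) *If $r<2$ and $\varepsilon_n/\alpha_n^{1/r}\to\infty$, they converge to a point of $\Gamma$ other than $\Pi_\Gamma(u,v)$.*

*The bifunctions come from linear objectives, the semigroups are uniformly Lipschitz, and all scales lie in $[3/4,1]$.*

In the construction, the semigroup repeatedly raises one coordinate and the resolvent resets it to zero. A small distortion converts part of each reset into a displacement along $\Gamma$.

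*Proof.* Put $s=2$ in (a) and $s=r$ in (b), and let $s'=s/(s-1)$. We may assume $\varepsilon_n\le1$. Choose a nonincreasing null sequence $\mu_n\in(0,1]$ with
$$\mu_n\ge c(\alpha_n^{1/s}/\varepsilon_n)^{s'}.\tag{4.1}$$
Set $\alpha_0=\alpha_1$ and $\mu_0=\mu_1$. Take $A=0$, $B=0$, $Q=\{0\}$, $G=0$, $g_n=h$, and $v=y_1=0$. Only the first component of (1.1) then moves. We denote the coordinates of $x\in E_1$ by $x(0),x(1),\dots$.

*Step 1: A planar flow.* Define $c_1>0$ by $(3c_1)^{r-1}=1/2$, and let
$$l_n=c_1(\mu_n^{1/r}+\alpha_n^{1/r}+2^{-n})\qquad(n\ge0).$$
This sequence decreases strictly to zero, and $l_n\le3c_1$. Let $\Theta(0)=0$ and $\Theta(l_n)=l_n\alpha_n^{1/r}/16$. Extend $\Theta$ affinely between these points and constantly beyond $l_0$. Since
$$l_n(\alpha_{n-1}^{1/r}-\alpha_n^{1/r})\le3(l_{n-1}-l_n),$$
the function $\Theta$ is nondecreasing and $1/4$-Lipschitz. Define
$$\Lambda(R)=\min\Big\{\frac{\Theta(R)}2,\ \inf_{n\ge1}\Big[\frac{l_{n-1}-l_n}{t_n}+(R-l_{n-1})_+\Big]\Big\}.$$
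This function is nondecreasing and Lipschitz, and it vanishes only at zero. Consider
$$a'=\Theta(R)-a,\qquad R'=-\Lambda(R).\tag{4.2}$$

The flow preserves the cone $0\le a\le R/2$, because $a'\ge-a$ and $(R/2-a)'\ge-(R/2-a)$. The map $R(0)\mapsto R(t)$ is nondecreasing and $1$-Lipschitz, and it tends to zero uniformly on bounded sets. Moreover,
$$a(t)=e^{-t}a(0)+\int_0^te^{-(t-\sigma)}\Theta(R(\sigma))\,d\sigma,$$
so the flow is Lipschitz uniformly in $t$. The definition of $\Lambda$ gives
$$R(0)\ge l_{n-1}\ \Longrightarrow\ R(t_n)\ge l_n.\tag{4.3}$$
Also, $(\Theta\circ R)'\ge-(\Theta\circ R)/2$ almost everywhere. Thus, if $a(0)=0$,
$$(1-e^{-t})\Theta(R(t))\le a(t)\le2\Theta(R(t)).\tag{4.4}$$

*Step 2: The problem.* Let $Y$ be the span of the first four coordinate vectors. For nonzero $x\in Y$, put $\hat x=\|x\|^{(p-r)/(r-1)}x$. Then
$$(Jx)(i)=|\hat x(i)|^{r-1}\operatorname{sgn}\hat x(i),\qquad x=\|\hat x\|^{-(p-r)/(p-1)}\hat x.$$
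Choose $c_2,K_2>0$ so that $x(0)\ge c_2$ and $\|x\|\le K_2$ on the compact set
$$\{x\in Y:Jx\in\{1\}\times[-2,2]\times[0,1]^2\}.$$
Define the compact convex set
$$C=\{x\in Y:x(0)\ge c_2,\ \|x\|\le K_2,\ 0\le(2^r-1)^{1/r}x(2)\le x(3)\}.$$
On $C$, use the coordinates
$$\hat x(0),\qquad\hat x(1),\qquad a=\hat x(2),\qquad R=(\hat x(2)^r+\hat x(3)^r)^{1/r}.$$
The last constraint in $C$ becomes $0\le a\le R/2$. This change of coordinates is bi-Lipschitz, since $C$ avoids zero and $(R^r-a^r)^{1/r}$ has bounded partial derivatives on that cone.

Let $T(t)$ fix $\hat x(0),\hat x(1)$ and evolve $(a,R)$ by (4.2). Along this flow, $\|x\|$ is nonincreasing and $x(0)$ is nondecreasing. Hence $U$ is a uniformly Lipschitz continuous semigroup on $C$, with
$$Fix(U)=\{x\in C:x(2)=x(3)=0\}.$$
For $\zeta\in Fix(U)$, the pairing $\langle Jx,\zeta\rangle$ is constant along the flow. Since $\Delta(\zeta,x)=h(\zeta)-\langle Jx,\zeta\rangle+\|x\|^p/q$, we get $\Delta(\zeta,T(t)x)\le\Delta(\zeta,x)$. The other conditions in Assumption 2.2(ii) follow from compactness, continuity, and the uniform convergence of $T(t)$ as $t\to\infty$.

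Take $F(x,y)=y(2)-x(2)$. The problem is admissible, and $\Gamma=Fix(U)\times\{0\}$.

*Step 3: The last two coordinates.* Set $\pi_1=\omega_1=1$. Given $\omega_n$, let $(a_n,R_n)$ be the value at time $t_n$ of the solution of (4.2) starting from $(0,\omega_n^{1/(r-1)})$. Define
$$\pi_{n+1}=(1-\alpha_n)(1-\beta_n)a_n^{r-1},$$
$$\omega_{n+1}=\alpha_n+(1-\alpha_n)\big[\beta_n\omega_n+(1-\beta_n)(R_n^r-a_n^r)^{(r-1)/r}\big].$$
Both sequences lie in $[0,1]$. They tend to zero, because $R_n\to0$, $\alpha_n\to0$, and $\sup\beta_n<1$.

We claim that $\omega_n\ge l_{n-1}^{r-1}$. This holds for $n=1$. If it holds for $n$, then $R_n\ge l_n$ by (4.3). The function $R^r-(2\Theta(R))^r$ is nondecreasing, so (4.4) gives $R_n^r-a_n^r\ge(1-\alpha_n)l_n^r$. Since $l_n^{r-1}\le1/2$,
$$\omega_{n+1}\ge\alpha_n+(1-\alpha_n)^2l_n^{r-1}\ge l_n^{r-1}.$$
This proves the claim. As $\inf t_n>0$, (4.4) also gives $a_n^r\ge c\Theta(l_n)^r\ge c\mu_n\alpha_n$. Monotonicity of $\mu_n\alpha_n$ therefore yields
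$$\pi_n^{r/(r-1)}\ge c\mu_n\alpha_n\qquad(n\ge1).\tag{4.5}$$

*Step 4: The prescribed orbit.* Let $0<\nu\le(1-\alpha_1)/4$. All constants below are independent of $\nu$. In case (a), put
$$b^*=1,\qquad b_n=1+\nu\sin(\alpha_1+\dots+\alpha_{n-1}).$$
In case (b), put $b^*=\nu$ and $b_n=0$. Define $\eta_n$ by
$$b_{n+1}=\alpha_nb^*+(1-\alpha_n)(b_n-\eta_n).$$
Then $|\eta_n|\le2\nu\alpha_n/(1-\alpha_1)$. Define points of $Y$ by
$$Ju=(1,b^*,0,1),\qquad Jx_n=(1,b_n,\pi_n,\omega_n),\qquad Ju_n=(1,b_n-\eta_n,0,\omega_n).$$
We have $u_n\in C$. By construction, these points satisfy the remaining steps of (1.1), with $w_n=u_n$, provided that $res_F^{f_n}x_n=u_n$.

*Step 5: The kernels.* Put $\tau_n=x_n(2)$. By (4.5), $c\mu_n\alpha_n\le\tau_n^r\le1$. For fixed $n$, set
$$\sigma_0=x_n(0)/2,\qquad\sigma_2=\tau_n/2,\qquad
\sigma_1=\begin{cases}\tau_n^{r/2}x_n(1)/2&\text{in (a)},\\ \tau_n&\text{in (b)}.\end{cases}$$
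In both cases $\sigma_1$ is comparable to $\tau_n^{r/s}$. Fix a smooth function $\chi$, supported in $[-1/2,1/2]$ and equal to one near zero. On $E_1$, define $f_n=h+k_n$, where
$$k_n(x)=-\eta_n\big(x(1)-x_n(1)\big)\prod_{i=0}^2\chi\Big(\frac{x(i)-x_n(i)}{\sigma_i}\Big).$$
The only possibly nonzero coordinate of $\nabla k_n(x_n)$ is coordinate $1$, which equals $-\eta_n$. Also, $k_n$ vanishes near $u_n$, since $u_n(2)=0$. Consequently, for $y\in C$,
$$F(u_n,y)+\langle\nabla f_n(u_n)-\nabla f_n(x_n),y-u_n\rangle=(1-\pi_n)y(2)\ge0.\tag{4.6}$$

It remains to bound the distortion. The support of $k_n$ lies in the open convex set
$$O=\{x\in E_1:|x(i)-x_n(i)|<\sigma_i,\ i=0,1,2\}.$$
The norm is bounded below on $O$, and $h$ is a convex increasing function of $\|x\|^r$. Hence $h-c\|\cdot\|^r$ is convex on $O$ for some $c>0$.

On the $i$th defining interval of $O$, we have
$$|t|^{r-2}\ge c\tau_n^r/\sigma_i^2\qquad(t\ne0).$$
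For $i=0$, and for $i=1$ in case (a), this holds because $t$ is comparable to one. For $i=2$, it holds because $t$ is comparable to $\tau_n$. For $i=1$ in case (b), it follows from $|t|<\tau_n$ and $r<2$. Thus
$$x\mapsto h(x)-c\tau_n^r\sum_{i=0}^2x(i)^2/\sigma_i^2$$
is convex on $O$. On the other hand, rescaling the variables gives
$$|k_n''(x)[d,d]|\le K|\eta_n|\sigma_1\sum_{i=0}^2d(i)^2/\sigma_i^2.$$
It follows that $\delta_nh\pm k_n$ are convex on $O$ for $\delta_n=K|\eta_n|\sigma_1\tau_n^{-r}$. They are locally convex off the support of $k_n$, and hence convex on $E_1$. By (4.1),
$$\delta_n\le K\nu\alpha_n(\tau_n^r)^{-1/s'}\le K\nu\alpha_n^{1/s}\mu_n^{-1/s'}\le K\nu\varepsilon_n.$$
Choose $\nu$ so that $\delta_n\le\varepsilon_n/4$ for all $n$. Then
$$(1-\delta_n)\Delta\le\Delta_{f_n}\le(1+\delta_n)\Delta.$$
So $f_n$ is a kernel with distortion at most $\varepsilon_n$ and scale in $[3/4,1]$. By (4.6), the prescribed sequence is an orbit of (1.1).

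In case (a), $(Jx_n)(1)=b_n$ does not converge, since $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The orbit lies in the finite-dimensional space $Y$, so it does not converge weakly either.

In case (b), $x_n\to J^{-1}(1,0,0,0)\in Fix(U)$. However, the projection of $u$ onto $Fix(U)$ is $\bar x=J^{-1}(1,\nu,0,0)$, because $\bar x\in Fix(U)$ and $Ju-J\bar x$ vanishes on $Fix(U)$. ∎

Theorems 3.1, 3.2, and 4.1 give the table in Section 1 and the following criterion.

**Corollary 4.1.** *Let $E_1=E_2=\ell_r^N$, with $1<r<\infty$, $N\ge4$, and $p\ge\max\{r,2\}$. Let $\{\alpha_n\}$ be nonincreasing, and let $\{M_n\}$ be positive and nondecreasing. Consider all admissible problems with compact $C,Q$, all anchors and starting points, and all $(\varepsilon_n)$-compatible kernels.*

(i) *For $\varepsilon_n=M_n\alpha_n^{1/\min\{r,2\}}$, the method always converges to $\Pi_\Gamma(u,v)$ if and only if $\{M_n\}$ is bounded. This also holds for $E_1=E_2=\ell_r$.*

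(ii) *For $\varepsilon_n=M_n\alpha_n^{1/2}$, the method always converges to a point of $\Gamma$ if and only if $\{M_n\}$ is bounded.*

Since the counterexamples have linear objectives, the same criteria hold for the split equality convex optimization problem of [1] with its semigroup constraints.

## 5. Conclusion

Fixed kernels in the method of [1] must agree with the power of the norm up to scaling and affine terms. Variable kernels may have nonsummable distortion, in an amount controlled by the modulus of smoothness. For compact problems in $\ell_r^N$, $N\ge4$, with nonincreasing weights, we determined the exact orders for convergence and for selection of the projected anchor. These orders differ precisely when $r<2$. We have not settled the borderline $\rho(\varepsilon_n)\asymp\alpha_n$ for noncompact sets, or whether Theorem 3.2 extends to infinite dimensions.
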